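# On Proper Learnability across Robustness Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Raman, Subedi and Tewari (2023) proved that for every level $\rho$, some VC class is not properly learnable under the $\rho$-probabilistically robust loss. Their hard instance is tailored to $\rho$. We determine how far such hardness can be spread over many levels at once. We let the learner choose its level from a set $T$ and require it to be $\epsilon$-optimal at the level it chooses. For every $T\subset(0,1/2]$ bounded away from $0$, the optimal sample complexity over classes of VC dimension $d\ge2$ is, up to constant factors,
$$\frac{d\,\mathcal E_{\Theta(1/\epsilon)}(T)+\ln(1/\delta)}{\epsilon^2},$$
where $\mathcal E_m(T)$ is an explicit logarithmic energy, minimized over $m$-point subsets of $T$. The lower bound holds for all learning rules, and the upper bound is attained by a proper one. In particular, all VC classes are learnable exactly when $T$ is infinite, and every rate $\epsilon^{-2-\kappa}$ occurs. Lastly, we show that for any fixed distribution, ERM at a slightly lower level attains the standard agnostic rate at all levels outside a set of Hausdorff dimension zero.

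## 1 Introduction

Probabilistic robustness asks a classifier to withstand most perturbations of an example rather than all of them (Robey et al., 2022). Given a measure $\mu$ over perturbation functions and a level $\rho$, the risk is
$$R^\rho(f)=\mathbb P_{(x,y)\sim\mathcal D}\Big[\,\mathbb P_{g\sim\mu}[f(g(x))\ne y]>\rho\,\Big].$$
The worst-case robust risk is now well understood. VC classes need not be properly learnable under it (Montasser et al., 2019), but improper rules learn them at the standard PAC rates (Montasser, 2026; Hanneke and Shaeiri, 2026).

For $R^\rho$, Raman et al. (2023) proved two contrasting results. First, for each $\rho$ there is a class of VC dimension one that no proper rule learns. Second, ERM succeeds if the learner is evaluated at level $\rho$ while its competitor is held to a stricter level $\rho^*<\rho$.

Neither result settles what happens at a typical level. The hard instance is built after $\rho$ is fixed, with error masses packed around $\rho$. The positive result does not promise optimality at any level. Yet a practitioner who asks for $\rho=0.01$ would usually accept a predictor that is near-optimal for $\rho=0.0099$. This leads us to ask: *at how many levels can a single learning problem be hard, and how hard can it be at all of them?*

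To make this precise, we give the learner a set $T$ of acceptable levels. It must name a level in $T$ and compete with the best hypothesis at that same level. Our contributions are as follows.

- We construct one VC class and one adversary for which every rule, proper or not, needs a sample proportional to a logarithmic energy of $T$ (Theorem 2).
- We give a proper rule that matches this bound (Theorem 7). The two bounds yield sharp rates for intervals, sequences and Cantor sets (Corollary 8).
- We show that for every fixed distribution, proper learning at the rate $\sqrt{d/n}$, with no relaxation of the competitor, is possible outside a set of levels of Hausdorff dimension zero (Theorem 9).

**Earlier ideas that we use.** Padding examples with error mass near $\rho$, and sandwiching a ramp loss between two levels, both come from Raman et al. (2023). Ben Yaacov (2009) and Anderson and Benedikt (2025) study how averaging preserves the tameness of a VC class. Our localization uses the rescaling argument of Bartlett et al. (2005). Selecting a regular scale by a maximal inequality is familiar from Bourgain's (1999) regular Bohr sets. Our energy is a variant of the Fekete energy of potential theory (Ransford, 1995), although logarithmic capacity turns out not to be the right criterion. The second-moment calculation for a planted coordinate in Lemma 5 is standard.

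## 2 Preliminaries and Notation

We write $[k]=\{1,\dots,k\}$, $\mathcal Y=\{-1,1\}$, and $L(t)=\ln(e/t)$ for $t\in(0,1]$. The letters $c,C$ denote positive universal constants that may change between occurrences. Predictors are measurable, and we make the usual measurability assumptions on suprema over $\mathcal H\subset\mathcal Y^{\mathcal X}$.

### 2.1 Problem Setting

An adversary is a set $\mathcal G$ of maps $g:\mathcal X\to\mathcal X$ together with a probability measure $\mu$ on $\mathcal G$. Both are known to the learner. For a predictor $f$ and any real $\rho$, let
$$p_f(x,y)=\mathbb P_{g\sim\mu}[f(g(x))\neq y],\qquad R^\rho(f)=\mathbb P_{\mathcal D}[p_f>\rho],\qquad r(\rho)=\inf_{h\in\mathcal H}R^\rho(h).$$
The optimal risk $r:\mathbb R\to[0,1]$ is nonincreasing. We write $\hat R^\rho_S$ for the empirical risk on a sample $S$, and $\mathrm{PRERM}(S;\rho)$ for any minimizer of $\hat R_S^\rho$ over $\mathcal H$.

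**Definition 1 (Learning with a Choice of Level).** Let $T\subset[0,1)$ be nonempty. The sample complexity $n(\epsilon,\delta,T;\mathcal H,\mathcal G,\mu)$ is the least $n$ for which some possibly randomized rule $S\mapsto(\hat\rho,\hat f)\in T\times\mathcal Y^{\mathcal X}$ has the following property. For every $\mathcal D$, with probability at least $1-\delta$ over $S\sim\mathcal D^n$ and the rule's randomness,
$$R^{\hat\rho}(\hat f)\le r(\hat\rho)+\epsilon.$$
If there is no such $n$, the sample complexity is infinite. The rule is *proper* if $\hat f$ always lies in $\mathcal H$.

For $T=\{\rho\}$, this is $\rho$-probabilistically robust learning. For $T\subset[\rho^*,\rho]$, it implies the $(\rho,\rho^*)$ guarantee of Raman et al., because $R^\rho(\hat f)\le R^{\hat\rho}(\hat f)$ and $r(\hat\rho)\le r(\rho^*)$.

### 2.2 Complexity Measures

We measure $\mathcal H$ by its VC dimension and $T$ by the following quantity.

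**Definition 2 (Energy).** For $m\ge2$ and $P=\{\rho_1<\dots<\rho_m\}\subset[0,1]$, let
$$\mathcal E(P)=\Bigg(\frac1{m^{3/2}}\sum_{i<j}\sqrt{\frac{L(\rho_j-\rho_i)}{j-i}}\Bigg)^2.$$
Let $\mathcal E_m(T)$ be the infimum of $\mathcal E(P)$ over $m$-point sets $P\subset T$, with $\mathcal E_m(T)=\infty$ if $|T|<m$.

The energy is always at least $1/16$. It is large when any $m$ points of $T$ must crowd together.

We use three published results.

**Proposition 1.**

1. *(Haussler, 1995.) If $\mathrm{VC}(\mathcal H)\le d$ and $d\ge1$, then under any distribution on $\mathcal X$ and for any $\alpha\in(0,1]$, the class $\mathcal H$ has an $\alpha$-cover in disagreement probability of size at most $(C/\alpha)^d$.*
2. *(Chernozhukov et al., 2014, Corollary 5.1.) Let $\mathcal F$ be a class of $[0,1]$-valued functions. Suppose its $L_2(Q)$ covering numbers are at most $(A/\alpha)^D$ for all finitely supported $Q$ and all $\alpha\in(0,1]$, where $A\ge e$ and $D\ge1$. If $\sup_{f\in\mathcal F}\mathbb E_{\mathcal D}f^2\le\sigma^2\le1$, then*
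$$\mathbb E\sup_{f\in\mathcal F}|\mathbb E_{\mathcal D}f-\hat{\mathbb E}_Sf|\le C\Bigg(\sqrt{\frac{D\sigma^2\ln(A/\sigma)}n}+\frac{D\ln(A/\sigma)}n\Bigg).$$
3. *(Anthony and Bartlett, 1999, Theorem 5.2.) For $\epsilon,\delta\le1/100$, agnostic learning of a class of VC dimension $d\ge1$ under the 0-1 loss needs at least $c(d+\ln(1/\delta))/\epsilon^2$ examples.*

The proof of the third statement averages over a prior, so it also covers randomized rules.

## 3 One Problem Can Be Hard at Many Levels

Our main result is a lower bound that holds even though the learner picks its level after seeing the data.

**Theorem 2.** *For every $d\ge2$, there are a class $\mathcal H$ with $\mathrm{VC}(\mathcal H)=d$ and an adversary $(\mathcal G,\mu)$ with the following property. Let $0<a\le1/2$, let $T\subset[a,1/2]$ be nonempty, and let $\epsilon\le1/2000$ and $\delta\le1/100$. For every integer $m\in[\frac1{1000\epsilon},\frac1{500\epsilon}]$,*
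$$n(\epsilon,\delta,T;\mathcal H,\mathcal G,\mu)\ \ge\ \frac c{\epsilon^2}\left(\frac{d\,\mathcal E_m(T)}{\ln(1/a)}+\ln\frac1\delta\right).$$

The idea is as follows. Each example has a default error mass $s$. At a level $\rho<s$, a hypothesis only needs to move mass $s-\rho$ to change the loss. This leaves room for polynomially many in $1/(s-\rho)$ candidate features, of which one is correlated with the label. We place the values $s$ so that every $\rho\in T$ has many of them just above it. We then arrange the features in a tree, so that one hypothesis can use a feature at every distance scale without increasing the VC dimension.

We begin with the placement.

**Lemma 3.** *Let $W>0$ satisfy $W^2<m\,\mathcal E_m(T)$. There are $k<m$ points $u_1>\dots>u_k$ in the closure $\overline T$ such that every $\rho\in T\setminus\{u_1,\dots,u_k\}$ satisfies*
$$\sum_{j=1}^{l}\sqrt{\frac{L(u_j-\rho)}{l+1-j}}>W,\qquad\text{where } l=|\{j:u_j>\rho\}|.\tag{1}$$

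*Proof.* Let $u_1=\max\overline T$. Given $u_1,\dots,u_l$, let $V_l(\rho)$ be the sum in (1), defined for $0\le\rho<u_l$. It is continuous and tends to infinity as $\rho\uparrow u_l$. Hence the set $\{\rho\in\overline T:\rho<u_l,\ V_l(\rho)\le W\}$ is compact. If it is empty, stop. Otherwise, let $u_{l+1}$ be its maximum.

Suppose this produces $m$ points. Their pair sum in Definition 2 is $\sum_{l<m}V_l(u_{l+1})\le mW$, so their energy is at most $W^2/m<\mathcal E_m(T)$. Approximating them by points of $T$ gives a contradiction. Thus the process stops at some $k<m$. Inequality (1) follows from the maximality of $u_{l+1}$ when $l<k$, and from the stopping condition when $l=k$. ∎

### 3.1 The Class and the Adversary

A *scale* is a number $\lambda\in\{8,16,32,\dots\}$. A *letter* is a triple $(\lambda,B,v)$, where $\lambda$ is a scale, $B$ is a finite interval of positive integers, and $v\in\mathbb N$. A *word* is a finite sequence of letters. Put $d'=d-1$.

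Choose distinct real numbers outside $[0,1]$ as follows: two *anchors* $z_{+1},z_{-1}$, and a point $z_{i,\tau,b}$ for each $i\in[d']$, nonempty word $\tau$, and $b\in\mathcal Y$.

Let $\mathcal X$ be the set of Borel probability measures on $\mathbb R$, where a real number is identified with its point mass. Let $g_\omega(x)$ be the $\omega$-quantile of $x$, let $\mathcal G=\{g_\omega:\omega\in(0,1)\}$, and let $\mu$ be uniform. A random perturbation of $x$ is then a draw from $x$.

The class $\mathcal H$ has one hypothesis $h_{u,\sigma}$ for each $u\in[0,1]$ and each tuple of words $\sigma=(\sigma_1,\dots,\sigma_{d'})$. It assigns:

- to $z\in[0,1]$, the label $+1$ if $z>u$ and $-1$ otherwise;
- to $z_b$, the label $b$;
- to $z_{i,\tau,b}$, the label $b$ if $\tau$ is a prefix of $\sigma_i$ and $-b$ otherwise;
- to every other instance, the label $+1$.

For two words $\tau,\tau'$, the pair of indicators of being a prefix of $\sigma_i$ takes at most three values. So a shattered set has at most one point $z_{i,\tau,b}$ for each $i$, at most one point of $[0,1]$, and no other points. One point for each $i$, together with $1/2$, is shattered. Hence $\mathrm{VC}(\mathcal H)=d$.

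### 3.2 The Hard Distributions

Let $\lambda_0$ be the least scale with $2^{\lambda_0}\ge10/a$, so that $\lambda_0\le C\ln(1/a)$. Fix a sample size $n$ with
$$1152\,\lambda_0\,d'm^2\le n<d'm^2\,\mathcal E_m(T).\tag2$$
Let $M$ be the power of two in $[m,2m)$, and let $W=\sqrt{n/(d'm)}$. Then $W\ge24\sqrt{\lambda_0M}$, and Lemma 3 provides points $u_1,\dots,u_k$.

Fix a scale $\lambda_1\ge\max(\lambda_0,n,M)$. From now on, scales range from $\lambda_0$ to $\lambda_1$. Set
$$t_\lambda=2^{-17\lambda},\qquad N_\lambda=2^{6\lambda},\qquad s_j=\begin{cases}u_j+t_{\lambda_1}&j\le k,\\ a&k<j\le M.\end{cases}$$

A *$\lambda$-block* is a dyadic subinterval of $[M]$ with at least $M2^{-\lambda}$ elements. There are fewer than $2^{\lambda+1}$ of them. A nonempty word is *admissible* if its scales strictly increase and, in each letter $(\lambda,B,v)$, the set $B$ is a $\lambda$-block and $v\in[N_\lambda]$.

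At most $\prod_{\lambda'\le\lambda}2^{8\lambda'}\le2^{16\lambda}$ admissible words end at scale $\lambda$. Give each such word the weight $w_\tau=4t_\lambda$. Summing over all admissible words,
$$\sum_\tau w_\tau+2t_{\lambda_1}\le10\cdot2^{-\lambda_0}\le a.\tag3$$

A *group* is a triple $\Gamma=(i,\lambda,B)$ with $i\in[d']$ and $B$ a $\lambda$-block. Each group has a hidden index $\theta_\Gamma\in[N_\lambda]$ and parameters
$$q_\Gamma=\frac{|B|}{2d'M},\qquad\beta_\Gamma=\beta_{\lambda,B}=\min\Big(1,\sqrt{\lambda/(nq_\Gamma)}\Big).$$

Given $\theta=(\theta_\Gamma)$, the distribution $\mathcal D_\theta$ puts mass $1/4$ on each of $(z_{+1},+1)$ and $(z_{-1},-1)$. With the remaining probability $1/2$, it generates $(x,y)$ in four steps.

1. Draw $(i,j,y)$ uniformly from $[d']\times[M]\times\mathcal Y$. The groups $(i,\lambda,B)$ with $j\in B$ are *active*. Overall, $\Gamma$ is active with probability $q_\Gamma$.
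2. For each active $\Gamma$, independently draw $\xi_\Gamma\in\{\pm1\}^{N_\lambda}$ with independent coordinates. Coordinate $\theta_\Gamma$ has mean $\beta_\Gamma$, and the others have mean zero.
3. For each admissible $\tau$ whose last letter $(\lambda,B,v)$ has $j\in B$, put $b_\tau=y\,\xi_{(i,\lambda,B)}(v)$. Sums over $\tau$ below range over these words.
4. Put $\alpha=(s_j-a)\mathbf 1\{y=1\}+\sum_\tau w_\tau\mathbf 1\{b_\tau=y\}$. Let $x$ consist of Lebesgue measure on $[a,s_j]$, mass $w_\tau$ at each $z_{i,\tau,b_\tau}$, mass $s_j-\alpha$ at $z_{-y}$, and all remaining mass at $z_y$.

By (3), we have $\alpha\le s_j$, and the mass outside $z_y$ is at most $2s_j-a+\sum_\tau w_\tau\le1$. So $x$ is a probability measure.

Consider the predictor that labels the anchors correctly, labels $[0,1]$ by $-1$, and labels each $z_{i,\tau,b}$ by $-b$. Its error mass on $(x,y)$ is exactly $s_j$. Comparing with it, every $f$ that labels both anchors correctly satisfies
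$$p_f(x,y)=s_j-yF_f,\qquad F_f=\int_a^{s_j}\mathbf 1\{f(z)=1\}\,dz+\sum_\tau w_\tau b_\tau\mathbf 1\{f(z_{i,\tau,b_\tau})=b_\tau\}.\tag4$$
Crucially, $F_f$ depends on the example only through $i$, $j$ and the signs $b_\tau$.

We compare all risks with the baseline
$$r_0(\rho)=\frac{|\{j:s_j>\rho\}|}{4M}\le\frac14,$$
which is the risk of failing on half of the examples with $s_j>\rho$. The class beats this baseline at every level in $T$.

**Lemma 4.** *For every $\theta$ and every $\rho\in T$, under $\mathcal D_\theta$ we have $r(\rho)\le r_0(\rho)-\frac1{240m}$.*

*Proof.* Define disjoint intervals of indices by
$$A_\lambda=\{j\le k:t_{2\lambda}<u_j-\rho\le t_\lambda\}\quad(\lambda<\lambda_1),\qquad A_{\lambda_1}=\{j\le k:0\le u_j-\rho\le t_{\lambda_1}\}.$$
We first find $\lambda$-blocks $B_\lambda\subset A_\lambda$, for $\lambda$ in some set of scales, such that
$$\sum_\lambda|B_\lambda|\,\beta_{\lambda,B_\lambda}\ge\frac1{30}.\tag5$$
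If $A_{\lambda_1}$ is nonempty, one singleton in it suffices. It is a $\lambda_1$-block, and its $\beta$ equals $1$.

Otherwise $\rho$ is not one of the $u_j$, so (1) holds. We have $L(u_j-\rho)\le25\lambda$ for $j\in A_\lambda$, and $L(u_j-\rho)\le25\lambda_0$ when $u_j-\rho>t_{\lambda_0}$. The inverse square roots of $N$ distinct positive integers sum to at most $2\sqrt N$. Therefore
$$W<10\sqrt{\lambda_0M}+10\sum_\lambda\sqrt{\lambda|A_\lambda|}.$$
Call $\lambda$ *heavy* if $|A_\lambda|\ge4M2^{-\lambda}$. The other scales contribute at most $20\sqrt M\sum_\lambda\sqrt{\lambda2^{-\lambda}}\le2\sqrt{\lambda_0M}$ to the right side. Since $W\ge24\sqrt{\lambda_0M}$, we get
$$\sum_{\lambda\text{ heavy}}\sqrt{\lambda|A_\lambda|}\ge W/20.$$
Each heavy $A_\lambda$ contains a dyadic interval $B_\lambda$ with $|B_\lambda|\ge|A_\lambda|/4$, and this interval is a $\lambda$-block. Because $d'M/n\ge1/W^2$,
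$$|B_\lambda|\,\beta_{\lambda,B_\lambda}\ge\min\Big(1,\frac{\sqrt{2\lambda|B_\lambda|}}W\Big)\ge\min\Big(1,\frac{\sqrt{\lambda|A_\lambda|}}{\sqrt2\,W}\Big).$$
Summing over heavy scales proves (5).

Now let $\sigma_i$ list the letters $(\lambda,B_\lambda,\theta_{(i,\lambda,B_\lambda)})$ in increasing order of scale, and take $h=h_{\rho,\sigma}$. The integral in (4) equals $\max(s_j-\rho,0)$. The blocks are disjoint, so at most one word contributes to $F_h$. There are three cases.

- If $s_j\le\rho$, then $F_h=0$ and the loss is zero.
- If $s_j>\rho$ and $j$ is in no $B_\lambda$, then $F_h=s_j-\rho$. The loss is zero when $y=1$.
- If $j\in B_\lambda$, then $0<s_j-\rho\le2t_\lambda$ and $F_h=s_j-\rho+4t_\lambda b_\tau$, where $\tau$ is the prefix of $\sigma_i$ ending at scale $\lambda$. For either sign, $b_\tau F_h\ge s_j-\rho$. So the loss is zero when $b_\tau=y$, which has probability $(1+\beta_{\lambda,B_\lambda})/2$.

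Hence
$$R^\rho(h)\le r_0(\rho)-\frac1{4M}\sum_\lambda|B_\lambda|\beta_{\lambda,B_\lambda}\le r_0(\rho)-\frac1{240m}.\qquad∎$$

In contrast, a learner gains almost nothing over the baseline, whichever level it names.

**Lemma 5.** *Let the $\theta_\Gamma$ be independent and uniform, and let $S\sim\mathcal D_\theta^n$. The output $(\hat\rho,\hat f)$ of any rule satisfies $R^{\hat\rho}(\hat f)>r_0(\hat\rho)-\frac1{480m}$ with probability at least $23/24$.*

*Proof.* Call $(i,j,y,(\xi_\Gamma))$ the *record* of a non-anchor example. An anchor example is its own record. Each example is a function of its record that does not involve $\theta$, so we may give the learner the records.

Fix $(\rho,f)$. Let $\varphi=y\,\mathrm{sign}(F_f)$ on non-anchor records with $s_j>\rho$, where $\mathrm{sign}(0)=1$. Let $\varphi=0$ on all other records. We claim that
$$R^\rho(f)\ge r_0(\rho)-\tfrac12|\mathbb E_\theta\varphi|.\tag6$$
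If $f$ mislabels an anchor, its risk is at least $1/4\ge r_0(\rho)$. Otherwise (4) applies. When $s_j>\rho$, zero loss requires $yF_f>0$, so the loss is at least $(1-\varphi)/2$. This proves (6).

*Separating the groups.* Let $\mathbb P_0$ be the law of a record when all coordinates of all $\xi_\Gamma$ have mean zero. Under $\mathbb P_0$, the label of a non-anchor example is independent of $(i,j,(b_\tau))$. Thus $\mathbb E_0\varphi=0$.

Order the groups and introduce their biases one at a time. Let $\mathbb P^\Gamma$ be the law just before the bias of $\Gamma$ is introduced. That step multiplies the density by $1+\beta_\Gamma\mathbf 1\{\Gamma\text{ active}\}\xi_\Gamma(\theta_\Gamma)$. Telescoping gives
$$\mathbb E_\theta\varphi=\sum_\Gamma q_\Gamma\beta_\Gamma\,c_\Gamma(\theta_\Gamma),\qquad c_\Gamma(v)=\mathbb E^\Gamma[\varphi\,\xi_\Gamma(v)\mid\Gamma\text{ active}].$$
The coordinates of $\xi_\Gamma$ are orthonormal under this conditional law, so $\|c_\Gamma\|_2\le1$ by Bessel's inequality. The vector $c_\Gamma$ depends only on $(\rho,f)$ and the hidden indices of earlier groups.

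*The posterior.* Relative to $\mathbb P_0^n$, the likelihood of the $n$ records is $\prod_\Gamma Z_\Gamma(\theta_\Gamma)$. Here $Z_\Gamma(v)$ is the product of $1+\beta_\Gamma\xi_\Gamma(v)$ over the records in which $\Gamma$ is active. Given the records and the learner's randomness, the hidden indices are therefore independent, with laws $\pi_\Gamma\propto Z_\Gamma$.

Let $\hat\varphi$ correspond to $(\hat\rho,\hat f)$. Applying Cauchy–Schwarz to each posterior average gives
$$\mathbb E\,|\mathbb E_\theta\hat\varphi|\le\sum_\Gamma q_\Gamma\beta_\Gamma\,\mathbb E\|\pi_\Gamma\|_2.$$
The data that determine $Z_\Gamma$ have marginal density $N_\lambda^{-1}\sum_vZ_\Gamma(v)$ relative to their law under $\mathbb P_0^n$. Consequently,
$$\mathbb E\|\pi_\Gamma\|_2=\frac{\mathbb E_0\|Z_\Gamma\|_2}{N_\lambda}\le\frac{(1+q_\Gamma\beta_\Gamma^2)^{n/2}}{\sqrt{N_\lambda}}\le2^{-3\lambda}e^{\lambda/2}\le2^{-2\lambda}.$$

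There are at most $d'2^{\lambda+1}$ groups at scale $\lambda$, and each has $q_\Gamma\beta_\Gamma\le\sqrt{\lambda/(2d'n)}$. Using (2) and $\lambda_0\ge8$,
$$\mathbb E\,|\mathbb E_\theta\hat\varphi|\le\sqrt{\frac{2d'}n}\sum_\lambda\sqrt\lambda\,2^{-\lambda}\le\frac1{60}\sqrt{\frac{d'}n}\le\frac1{5760m}.$$
By Markov's inequality, $|\mathbb E_\theta\hat\varphi|<1/(240m)$ with probability at least $23/24$. The lemma now follows from (6). ∎

*Proof (of Theorem 2).* By Lemmas 4 and 5, for every $n$ satisfying (2) and every rule, there is a $\theta$ under which the excess risk exceeds $1/(480m)>\epsilon$ with probability at least $23/24$. Smaller samples also fail, since a rule can ignore examples.

If $\mathcal E_m(T)=\infty$, all large $n$ satisfy (2), and the sample complexity is infinite. If $4000\lambda_0\le\mathcal E_m(T)<\infty$, then $n=\lfloor d'm^2\mathcal E_m(T)/2\rfloor$ satisfies (2). This gives a lower bound of $c\,d\,\mathcal E_m(T)/\epsilon^2$.

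Finally, on distributions supported on point masses, $R^\rho$ is the 0-1 risk for every $\rho\in T$. The class shatters $d$ point masses, so Proposition 1(3) gives a lower bound of $c(d+\ln(1/\delta))/\epsilon^2$. This supplies the confidence term. It also covers the remaining case $\mathcal E_m(T)<4000\lambda_0\le C\ln(1/a)$. ∎

## 4 Proper Learnability Under a Choice of Level

We now show that Theorem 2 cannot be improved, even against proper rules. Our tool is a localized form of the Sandwich Uniform Convergence lemma of Raman et al. (2023).

Suppose $r$ decreases slowly to the right of $\rho$. Then a near-optimal hypothesis has few examples with error mass just above $\rho$, since otherwise it would beat the optimum at a slightly larger level. Fine resolution is therefore needed only on a small fraction of the examples.

**Lemma 6 (Localized Sandwich Uniform Convergence).** *Let $\mathrm{VC}(\mathcal H)\le d$ with $d\ge1$. Let $\eta\in(0,1]$ and $K=\lceil\log_2(1/\eta)\rceil$. Suppose that $0<\Delta_0\le\dots\le\Delta_K\le1$ and*
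$$r(\rho)-r(\rho+\Delta_k)\le2^k\eta\qquad(1\le k\le K).$$
*Put $\Psi=\sum_{k=0}^K2^{k/2}\sqrt{L(\Delta_k)}$. If $n\ge C\big(d\Psi^2/\eta+\ln(1/\delta)/\eta^2\big)$, then with probability at least $1-\delta$ over $S\sim\mathcal D^n$, every $h\in\mathcal H$ satisfies*
$$R^\rho(h)-r(\rho)\le2\big(\hat R_S^{\rho-\Delta_0}(h)-r(\rho)\big)+\eta.$$

The proof is in Appendix A.1. Since $r$ is monotone and bounded, the lemma applies at most points of a low-energy set.

**Theorem 7.** *Let $\mathrm{VC}(\mathcal H)\le d$ with $d\ge1$, and let $(\mathcal G,\mu)$ be any adversary. Let $T\subset[0,1)$ and $\epsilon,\delta\in(0,1/2]$. For every integer $m\in[640/\epsilon,1280/\epsilon]$,*
$$n(\epsilon,\delta,T;\mathcal H,\mathcal G,\mu)\le C\,\frac{d\,\mathcal E_m(T)+\ln(1/\delta)}{\epsilon^2},$$
*and whenever this bound is finite, a proper rule attains it.*

*Proof.* Assume $|T|\ge m$. Choose $P=\{\rho_1<\dots<\rho_m\}\subset T$ with $\mathcal E(P)\le2\mathcal E_m(T)$. Put $\eta=64/m\le\epsilon/10$ and $K=\lceil\log_2(1/\eta)\rceil$, so that $2^K<m/32$. Write
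$$r_i=r(\rho_i),\qquad V_i=\sum_{j\ne i}\sqrt{\frac{L(|\rho_j-\rho_i|)}{|j-i|}}.$$

*Most indices are regular.* Call $i$ *regular* if:

1. $2\le i\le m-2^K$;
2. $V_i\le64\sqrt{m\,\mathcal E(P)}$;
3. $r_{i-1}-r_j\le(j-i+1)\eta$ for all $i\le j\le m$.

The first condition excludes at most $1+m/32$ indices. The average of the $V_i$ is $2\sqrt{m\,\mathcal E(P)}$, so the second excludes at most $m/32$.

For the third, take the smallest violating $i\ge2$ and a witness $j$, mark $[i,j]$, and repeat beyond $j$. The marked intervals are disjoint and cover all violating indices. Their drops $r_{i-1}-r_j$ sum to at most $1$, so together they contain at most $1/\eta=m/64$ indices. In total, at most $m/8$ indices are not regular.

*Regular indices satisfy Lemma 6.* For regular $i$, take $\Delta_k=\rho_{i+2^k-1}-\rho_i$ for $1\le k\le K$, and $\Delta_0=\min(\Delta_1,\rho_i-\rho_{i-1})$. The third condition gives the hypothesis of the lemma.

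The indices $j$ with $2^{k-1}\le j-i<2^k$ contribute at least $2^{k/2-1}\sqrt{L(\Delta_k)}$ to $V_i$. Also $\sqrt{L(\Delta_0)}\le V_i$. Hence $\Psi\le3V_i$ and $d\Psi^2/\eta\le Cdm^2\mathcal E(P)$. For a sample of the stated size, with probability at least $1-\delta/8$,
$$R^{\rho_i}(h)-r_i\le2\big(\hat R^{\rho_{i-1}}(h)-r_i\big)+\eta\quad\text{for all }h\in\mathcal H.\tag7$$

*The rule.* Take two independent samples $S,S'$ of the stated size. Draw $\lceil\log_2(4/\delta)\rceil$ independent uniform indices from $\{2,\dots,m-1\}$. For each drawn $i$, compute
$$\hat h_i=\mathrm{PRERM}(S;\rho_{i-1}),\qquad G_i=\hat R_{S'}^{\rho_i}(\hat h_i)-\min_{h\in\mathcal H}\hat R^{\rho_i}_{S'}(h).$$
Output the pair $(\rho_i,\hat h_i)$ with the smallest $G_i$.

*Analysis.* For at least half of the candidate indices $i$, both $i$ and $i+1$ are regular. So with probability at least $1-\delta/4$, we draw such an index $i^*$. Condition on the draws. By Lemma 6, Hoeffding's inequality and a union bound, the following hold together with probability at least $1-\delta/2$:

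- inequality (7) holds for $i^*$ on $S$, and for $i^*+1$ on $S'$;
- $\min_h\hat R_S^{\rho_{i^*-1}}(h)\le r_{i^*-1}+\eta$;
- for every drawn $i$, $|\hat R_{S'}^{\rho_i}(\hat h_i)-R^{\rho_i}(\hat h_i)|\le\eta$ and $\min_h\hat R_{S'}^{\rho_i}(h)\le r_i+\eta$.

Since $r_{i^*-1}\le r_{i^*}+\eta$, inequality (7) on $S$ gives $R^{\rho_{i^*}}(\hat h_{i^*})\le r_{i^*}+5\eta$. The left side of (7) is nonnegative, so (7) on $S'$ gives
$$\min_h\hat R_{S'}^{\rho_{i^*}}(h)\ge r_{i^*+1}-\eta/2\ge r_{i^*}-3\eta/2.$$
Thus $G_{i^*}\le7.5\eta$. The output index $i$ therefore satisfies
$$R^{\rho_i}(\hat h_i)-r_i\le G_i+2\eta\le9.5\eta\le\epsilon.\qquad∎$$

Together, Theorems 2 and 7 reduce the sample complexity to a calculation about $T$. Let $n_d(\epsilon,T)$ be the supremum of $n(\epsilon,1/100,T;\mathcal H,\mathcal G,\mu)$ over all adversaries and all classes of VC dimension at most $d$.

**Corollary 8.** *Let $d\ge2$, $\epsilon\le1/2000$, and $\emptyset\ne T\subset[1/4,1/2]$.*

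1. *$n_d(\epsilon,T)$ is finite for all $\epsilon$ if and only if $T$ is infinite.*
2. *If $T$ is an interval of length $\gamma>0$, then $n_d(\epsilon,T)=\Theta(d\ln(1/\gamma)/\epsilon^2)$.*
3. *If $T=\{(1+e^{-k^\kappa})/4:k\ge1\}$ with $\kappa>0$, then $n_d(\epsilon,T)=\Theta_\kappa(d/\epsilon^{2+\kappa})$.*
4. *Let $T$ be the Cantor set obtained from $[1/4,1/2]$ by repeatedly replacing each interval of length $\ell_k$ with its two end intervals of length $\ell_{k+1}\le\ell_k/3$. Then $n_d(\epsilon,T)=O(d/\epsilon^2)$ as $\epsilon\to0$ if and only if*
$$\sum_k\sqrt{2^{-k}\ln(1/\ell_k)}<\infty.$$

The proof is in Appendix A.2. By part 4, a middle-thirds Cantor set of levels already permits the standard rate, although it has measure zero.

Part 4 also separates our criterion from the classical one. Such a Cantor set has positive logarithmic capacity exactly when the same series converges without the square root (see Carleson, 1967). When $\ln(1/\ell_k)=\Theta(2^k/k^2)$, the capacity is positive but the standard rate is impossible.

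## 5 Proper Learnability at a Typical Level

In Theorem 2, the hard distribution depends on $T$ and on the sample size. We now fix the distribution and prescribe the level to the learner. At almost every level, a single call to PRERM attains the standard rate.

**Theorem 9.** *Fix a class with $\mathrm{VC}(\mathcal H)\le d$, where $d\ge1$, an adversary, and a distribution $\mathcal D$. There is a set $\mathcal N\subset[0,1)$ of Hausdorff dimension zero with the following property. For each $\rho\in[0,1)\setminus\mathcal N$, there is a constant $C_\rho$, depending only on $\rho$ and the function $r$, such that for all $n\ge1$ and $\delta\le1/2$, the hypothesis*
$$\hat h=\mathrm{PRERM}\big(S;\rho-e^{-\sqrt{n/d}}\big)$$
*satisfies, with probability at least $1-\delta$ over $S\sim\mathcal D^n$,*
$$R^\rho(\hat h)\le\inf_{h\in\mathcal H}R^\rho(h)+C_\rho\sqrt{\frac{d+\ln(1/\delta)}n}.$$

The proof, in Appendix B, applies Lemma 6 at the points where $r$ is Hölder continuous with some positive exponent. The rule does not need to know the exponent.

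## 6 Conclusion

We determined the sample complexity of probabilistically robust learning when the level may be chosen from a set. For sets in $(0,1/2]$ bounded away from zero, it is governed by a logarithmic energy, and improper rules gain at most constant factors in sample size and accuracy. For a fixed distribution, the standard rate can fail only on a set of levels of dimension zero.

Our lower bound requires $d\ge2$, may lose a factor $\ln(1/a)$, and uses an adversary that is not additive noise. We leave open the exact improper rate for sets that accumulate at $0$, and whether uniform noise on $\ell_p$ balls is as hard.

## A Proofs for Section 4

### A.1 Proof of Lemma 6

*A bound for one Lipschitz function.* Let $\psi:[0,1]\to[0,1]$ be $(1/\Delta)$-Lipschitz with $\Delta\le1$. Define
$$\mathcal F_\psi=\{t\,\psi(p_h):t\in[0,1],\ h\in\mathcal H\}.$$
For any distribution $Q$ on examples,
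$$\|\psi(p_h)-\psi(p_{h'})\|_{L_2(Q)}^2\le\frac{\mathbb E_Q|p_h-p_{h'}|}\Delta\le\frac{\mathbb P_{(x,y)\sim Q,\,g\sim\mu}[h(g(x))\ne h'(g(x))]}\Delta.$$
Apply Proposition 1(1) to the law of $g(x)$, and use a grid for $t$. It follows that every subclass of $\mathcal F_\psi$ has $L_2(Q)$ covering numbers at most $(C/(\Delta\alpha))^{3d}$ at radius $\alpha$. Since $f^2\le f$, Proposition 1(2) gives, for $v\in(0,1]$,
$$\mathbb E\sup_{f\in\mathcal F_\psi:\ \mathbb E_{\mathcal D}f\le v}|\mathbb E_{\mathcal D}f-\hat{\mathbb E}_Sf|\le C\Bigg(\sqrt{\frac{d\,v\,L(\Delta v)}n}+\frac{d\,L(\Delta v)}n\Bigg).\tag8$$

*Decomposing the ramp.* Write $\mathrm{clip}(t)=\min(1,\max(0,t))$, and set
$$\phi_0(p)=\mathrm{clip}\Big(\frac{p-\rho+\Delta_0}{\Delta_0}\Big),\qquad\phi_k(p)=\mathrm{clip}\Big(\frac{p-\rho}{\Delta_k}\Big)\ \ (1\le k\le K),\qquad\phi_{K+1}=0.$$
These functions decrease pointwise in $k$. Moreover,
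$$\mathbf 1\{p>\rho\}\le\phi_0(p)\le\mathbf 1\{p>\rho-\Delta_0\},\qquad\phi_k(p)\ge\mathbf 1\{p>\rho+\Delta_k\}\ \ (1\le k\le K).\tag9$$
Each difference $\psi_k=\phi_k-\phi_{k+1}$ takes values in $[0,1]$. It is $(1/\Delta_k)$-Lipschitz, being a difference of two nondecreasing $(1/\Delta_k)$-Lipschitz functions. Also $\phi_0=\sum_{k=0}^K\psi_k$.

Define
$$e_h=\mathbb E_{\mathcal D}\phi_0(p_h)-r(\rho)\ge0,\qquad t_h=\frac{\eta}{\max(\eta,e_h)}.$$
For $k<K$, inequality (9) and the assumption on $r$ give
$$\mathbb E_{\mathcal D}\psi_k(p_h)\le\mathbb E_{\mathcal D}\phi_0(p_h)-r(\rho+\Delta_{k+1})\le e_h+2^{k+1}\eta.$$
Thus $t_h\mathbb E_{\mathcal D}\psi_k(p_h)\le v_k:=\min(1,2^{k+2}\eta)$. This also holds for $k=K$, because $v_K=1$.

Since $v_k\ge2^{k-K}$, we have $L(\Delta_kv_k)\le L(\Delta_k)+K-k$. Since also $\Psi\ge2^{K/2}$,
$$\sum_{k=0}^K2^{k/2}\sqrt{L(\Delta_kv_k)}\le\Psi+2^{K/2}\sum_{j\ge0}2^{-j/2}\sqrt j\le C\Psi.$$
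Squaring shows that $\sum_kL(\Delta_kv_k)\le C\Psi^2$ as well.

*Concentration.* Let $Z=\sup_ht_h(\mathbb E_{\mathcal D}-\hat{\mathbb E}_S)\phi_0(p_h)$. Summing (8) over $k$ gives
$$\mathbb EZ\le C\Big(\Psi\sqrt{d\eta/n}+d\Psi^2/n\Big)\le\eta/4.$$
Changing one example changes $Z$ by at most $1/n$. By McDiarmid's inequality, $Z\le\eta/2$ with probability at least $1-\delta$.

On this event, every $h$ satisfies $(\mathbb E_{\mathcal D}-\hat{\mathbb E}_S)\phi_0(p_h)\le(\eta+e_h)/2$. Rearranging,
$$e_h\le2\big(\hat{\mathbb E}_S\phi_0(p_h)-r(\rho)\big)+\eta.$$
The two bounds on $\phi_0$ in (9) complete the proof. ∎

### A.2 Proof of Corollary 8

By Theorems 2 and 7 with $a=1/4$, it suffices to estimate $\mathcal E_m(T)$. Both ranges of $m$ contain a power of two, so we may take $m=2^q$. We use the fact that $\sum_{i<j}(j-i)^{-1/2}=\Theta(m^{3/2})$.

*Part 1.* The energy $\mathcal E_m(T)$ is finite exactly when $|T|\ge m$.

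*Part 2.* All distances are at most $\gamma$, so $\mathcal E_m(T)\ge cL(\gamma)$. Equally spaced points satisfy $L(\rho_j-\rho_i)\le L(\gamma)+\ln(m/(j-i))$. Since $\sum_{b<m}\sqrt{\ln(m/b)/b}\le C\sqrt m$, we get $\mathcal E_m(T)\le CL(\gamma)$.

*Part 3.* The first $m$ terms of the sequence are separated by at least $\kappa e^{-m^\kappa}/(4m)$, so $\mathcal E_m(T)=O_\kappa(m^\kappa)$. Among any $m\ge4$ points of $T$, the smallest $m/2$ lie within $e^{-(m/2)^\kappa}$ of each other. Their pairs give $\mathcal E_m(T)=\Omega_\kappa(m^\kappa)$. For $m=2$, use $\mathcal E_m(T)\ge1/16$.

*Part 4.* Stage $k$ of the construction consists of $2^k$ intervals of length $\ell_k$. We show that
$$\sqrt{\mathcal E_{2^q}(T)}=\Theta\Big(\sum_{k=0}^{q-1}\sqrt{2^{-k}L(\ell_k)}\Big),$$
which implies the claim.

For the upper bound, take the left endpoints of the stage-$q$ intervals. If $2^{q-k-1}\le j-i<2^{q-k}$, then $\rho_i$ and $\rho_j$ lie in different stage-$(k+1)$ intervals, so they are at least $\ell_k/3$ apart. These pairs contribute at most $Cm^{3/2}\sqrt{2^{-k}L(\ell_k)}$ to the pair sum.

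For the lower bound, take any $m$ points of $T$ and any integer $b\in(2^{q-k-2},2^{q-k-1}]$. For at least $m-b2^k\ge m/2$ indices $i$, the points $\rho_i$ and $\rho_{i+b}$ lie in the same stage-$k$ interval. Summing over these $b$ gives a contribution of at least $cm^{3/2}\sqrt{2^{-k}L(\ell_k)}$. Different values of $k$ use disjoint ranges of $b$, so the contributions add. ∎

## B Proof of Theorem 9

Let $\mathcal N$ be the set of $\rho\in[0,1)$ for which there are no $\alpha\in(0,1]$ and $B\ge1$ satisfying
$$r(\rho-t)-r(\rho+t)\le Bt^\alpha\quad\text{for all }t\in(0,1].\tag{10}$$

*The set $\mathcal N$ has dimension zero.* Fix $\alpha$ and $B$. Each $\rho\in\mathcal N$ is the center of a closed interval, of some radius $t$, over which $r$ drops by more than $Bt^\alpha$. In particular, $t<B^{-1/\alpha}$.

By the Vitali covering lemma, there is a countable disjoint family of these intervals, with radii $t_l$, whose fivefold dilations cover $\mathcal N$. Their drops sum to at most $1$, so $\sum_l(10t_l)^\alpha\le10^\alpha/B$. Letting $B\to\infty$ shows that $\mathcal N$ has zero $\alpha$-dimensional Hausdorff measure. This holds for every $\alpha\in(0,1]$.

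*The rate outside $\mathcal N$.* Suppose (10) holds at $\rho$. Put
$$\gamma=e^{-\sqrt{n/d}},\qquad\eta=C_1\sqrt{\frac{d+\ln(1/\delta)}n},$$
where $C_1\ge B/\alpha$ will depend only on $\alpha$ and $B$. We may assume $\eta\le1$, which implies $n\ge d$. Note that $B\gamma^\alpha\le(B/\alpha)\sqrt{d/n}\le\eta$.

Apply Lemma 6 with $\Delta_0=\gamma$ and $\Delta_k=\min(1,(2^k\eta/B)^{1/\alpha})$ for $1\le k\le K$. This sequence is nondecreasing, and (10) gives the required condition on $r$. For $k\ge1$ we have $L(\Delta_k)\le1+(\ln B+K-k)/\alpha$. Hence, for some $C_2\ge1$ depending only on $\alpha$ and $B$,
$$\Psi^2\le2L(\gamma)+C_2/\eta\le4\sqrt{n/d}+C_2/\eta.$$
It follows that
$$\frac{d\Psi^2}\eta+\frac{\ln(2/\delta)}{\eta^2}\le n\Big(\frac4{C_1}+\frac{2C_2}{C_1^2}\Big).$$
For large enough $C_1$, the lemma therefore applies with failure probability $\delta/2$.

By Hoeffding's inequality for a near-optimal hypothesis at level $\rho-\gamma$, with probability at least $1-\delta/2$,
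$$\hat R_S^{\rho-\gamma}(\hat h)\le r(\rho-\gamma)+\eta\le r(\rho)+2\eta.$$
On both events, $R^\rho(\hat h)\le r(\rho)+5\eta$. Taking $C_\rho=5C_1$ completes the proof. ∎
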